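\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage,times,natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\thetas}{\theta^\star}
\newcommand{\sosp}{\mathfrak{A}}
\newcommand{\src}{\mathfrak{R}}
\newcommand{\srcrl}{\mathfrak{R}^{\mathrm{dyn}}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\olreg}{\mathrm{Reg}^{\mathrm{OL}}}
\newcommand{\zg}{\zeta_g}
\newcommand{\zh}{\zeta_h}
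\newcommand{\zt}{\zeta_{\mathrm{3rd}}}
\newcommand{\lmax}{\lambda_{\max}}

\title{A Simple Analysis of Model-based Nonlinear Bandit and Reinforcement Learning: Project Twice, Count the Bad Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong, Yang and Ma (2021) showed that a greedy model-based algorithm, ViOlin, competes with the approximate local maxima of a nonlinear bandit, with a regret governed by sequential Rademacher complexity. This paper proves their theorem in about one page, for the same algorithm and with no loss in the constants. The proof uses Taylor's theorem, the inequalities of Jensen and Cauchy--Schwarz, and one Gaussian integral. The main observation is that the clipped Hessian loss needs no analysis of its own: the inequality that handles the gradient loss, applied twice, replaces the tail and anti-concentration bounds of the original proof. Counting the rounds spent away from local maxima replaces its backward induction. The argument extends to reinforcement learning, and a variant improves the dependence on the accuracy from $\epsilon^{-2}$ to $\epsilon^{-3/2}$.
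\end{abstract}

\section{Introduction}\label{sec:intro}

Most guarantees for bandits and reinforcement learning (RL) with function approximation compare the learner with a globally optimal policy. They depend on structural parameters such as the eluder dimension \citep{russo2013} or the witness rank \citep{sun2019}. For neural networks, polynomial guarantees of this kind are out of reach: \citet{dong2021} show that a single ReLU unit can force exponentially many samples. They propose to compete with approximate \emph{local} maxima, and prove that this is possible whenever a suitable prediction problem can be learned online.

Their algorithm, ViOlin, is easy to describe. An online learner fits a model to the value, gradient and Hessian of the reward, and the agent plays the best action under the fitted model. The derivatives are seen only along random Gaussian directions, and their errors are clipped to keep the loss bounded.

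The analysis is more involved than the algorithm. Undoing the clipping takes six auxiliary statements, which rest on a tail bound for Gaussian quadratic forms \citep{hsu2012} and a lower tail bound for weighted chi-square sums \citep{laurent2000}. The progress in one round is analyzed through two surrogate functions, and the rounds are combined by a backward induction on conditional expectations. This paper addresses the following question:
\begin{center}
Does the guarantee for ViOlin, constants included, follow from a short and elementary calculation?
\end{center}
We show that it does. Below, $\src_T$ is the sequential Rademacher complexity of the learner's loss class.

\begin{theorem}[Informal version of Theorem~\ref{thm:bandit}]
In expectation, all but $\bigO((1+\sqrt{T\src_T})/\epsilon^2)$ of the first $T$ actions of ViOlin are $(\epsilon,\bigO(\sqrt\epsilon))$-approximate local maxima. The local regret obeys the same bound.
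\end{theorem}

The formal statement contains the main theorem of \citet[Theorem 3.1]{dong2021}.\footnote{We number their results as in the arXiv version.} Our proof differs from theirs in three places.

\begin{itemize}
\item[1.] \emph{The Hessian loss.} For a matrix $B$ and independent Gaussian vectors $u,v$, the number $\inner{Bu}{v}$ arises from two successive random projections. One clipped projection retains half of the squared norm in expectation, so two retain a quarter. This replaces all of their statements E.1--E.6, including the two imported inequalities and a case distinction on the Frobenius norm.
\item[2.] \emph{The sum over rounds.} Call a round \emph{bad} if its action is not an approximate local maximum. The local regret is at most the number of bad rounds, which a telescoping sum bounds on every sample path. No induction is needed.
\item[3.] \emph{The progress in one round.} We expand the function that the algorithm maximizes, namely the learner's average model. Averaging two opposite steps cancels the linear term, so the curvature estimate needs no hypothesis on the gradient. Two one-line inequalities remain.
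\end{itemize}

The last two steps are deterministic, so they also yield the RL theorem of \citet{dong2021}, for returns normalized to $[0,1]$ (Theorem~\ref{thm:rl}). Replacing them by another short deterministic argument gives a better rate.

\begin{theorem}[Informal version of Theorem~\ref{thm:sharp}]
The expected local regret of ViOlin against $(\epsilon,\bigO(\sqrt\epsilon))$-approximate local maxima is $\bigO((1+\sqrt{T\src_T})/\epsilon^{3/2})$.
\end{theorem}

\paragraph{What we keep from the original analysis.}
The algorithm and its losses are due to \citet{dong2021}, as is the plan of proving progress up to a model error and charging that error to the online learner. We use their error measure with one weight changed, and their gradient step. They also use a telescoping sum, in a separate proof of their sample complexity bound; we observe that it gives the regret bound too. We invoke none of their lemmas. Like them, we take the online learner as a given subroutine.

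\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:bandit} and~\ref{sec:rl} treat bandits and RL, Section~\ref{sec:sharp} gives the improved rate, and Section~\ref{sec:related} discusses related work. The complete proof of the main theorem is Appendix~\ref{app:bandit}. Appendices~\ref{app:rl} and~\ref{app:sharp} prove the two further results.

\section{Problem Setup and Preliminaries}\label{sec:prelim}

The setting is that of \citet{dong2021}. As they do, we assume that the maximizers named below exist and that all objects are measurable. We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix.

\subsection{Nonlinear Bandit with Deterministic Reward}

A model $\theta\in\Theta$ assigns a reward $\eta(\theta,a)\in[0,1]$ to each action $a\in\R^d$. The true model $\thetas$ lies in $\Theta$, and rewards are observed without noise. Let $f=\eta(\thetas,\cdot)$ be the real reward, $a^\star$ a maximizer of $f$, and $D_\theta=\eta(\theta,\cdot)-f$ the error of model $\theta$.

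Fix $\zg,\zh,\zt>0$. We call a twice differentiable function $F:\R^d\to\R$ \emph{regular} if, for all $x,y$,
\[
\norm{\nabla F(x)}\le\zg,\qquad \norm{\nabla^2F(x)}\le\zh,\qquad \norm{\nabla^2F(x)-\nabla^2F(y)}\le\zt\norm{x-y}.
\]

\begin{assumption}\label{ass:regular}
The function $\eta(\theta,\cdot)$ is regular for every $\theta\in\Theta$.
\end{assumption}

By dominated convergence, a mixture $\E_{\theta\sim p}\,\eta(\theta,\cdot)$ can be differentiated twice under the expectation, so it is regular too. For regular $F$, Taylor's theorem gives
\begin{align}
\big|F(x+w)-F(x)-\inner{\nabla F(x)}{w}\big|&\le\tfrac{\zh}{2}\norm{w}^2,\label{eq:taylor1}\\
\big|F(x+w)-F(x)-\inner{\nabla F(x)}{w}-\tfrac12w^\top\nabla^2F(x)w\big|&\le\tfrac{\zt}{6}\norm{w}^3.\label{eq:taylor2}
\end{align}

\paragraph{Approximate Local Maxima and Local Regret.}
The $(\epsilon_g,\epsilon_h)$-approximate local maxima of $f$ form the set
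\[
\sosp_{\epsilon_g,\epsilon_h}=\{a:\ \norm{\nabla f(a)}\le\epsilon_g,\ \lmax(\nabla^2f(a))\le\epsilon_h\},
\]
which contains $a^\star$. The local regret compares actions $a_1,\dots,a_T$ with the worst of them:
\[
\reg_{\epsilon_g,\epsilon_h}(T)=\sum_{t=1}^T\Big(\inf_{a\in\sosp_{\epsilon_g,\epsilon_h}}f(a)-f(a_t)\Big).
\]

\subsection{Reinforcement Learning}\label{sec:prelim-rl}

An episode starts at $s_1\sim\mu_1$ and lasts $H$ steps. At step $h$, a policy with parameter $\psi\in\R^d$ draws $a_h\sim\pi_\psi(\cdot\mid s_h)$ and earns the known reward $r(s_h,a_h)$. Under model $\theta$, the next state is $M_\theta(s_h,a_h)$. States at different steps are distinct. Let $V^\psi_\theta(s)$ be the expected reward from $s$ to the end of the episode, which is zero after step $H$, and let $\eta(\theta,\psi)=\E_{s_1\sim\mu_1}V^\psi_\theta(s_1)$.

The notation and assumptions of the bandit setting apply with $\psi$ in place of $a$. In particular, returns are normalized so that $\eta\in[0,1]$.\footnote{\citet{dong2021} bound each one-step reward by $1$, but they derive their RL theorem by repeating the bandit argument, which uses $\eta\in[0,1]$. We make this normalization explicit. If only $\eta\in[0,H]$ is known, our proof bounds the number of bad rounds as in Theorem~\ref{thm:rl} with the leading $1$ replaced by $H$, and the local regret is at most $H$ times that number.} As in the original analysis, expectations over trajectories are assumed to be twice differentiable in $\psi$ under the integral sign.

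\subsection{Preliminary on Online Learning}

In round $t$, an online learner maps the past examples to a distribution $p_t$ on $\Theta$. It then receives an example $z_t$, which has an adversarial part and a freshly drawn random part. Its regret for a loss $\ell\ge0$ is
\[
\olreg_T=\E\Big[\sum_{t=1}^T\E_{\theta\sim p_t}\ell(z_t;\theta)-\inf_{\theta\in\Theta}\sum_{t=1}^T\ell(z_t;\theta)\Big].
\]
Let $\bar\ell_t$ be the mean of $\E_{\theta\sim p_t}\ell(z_t;\theta)$ over the fresh randomness of round $t$. In both of our applications $\ell(z_t;\thetas)=0$, and therefore
\begin{equation}\label{eq:realizable}
\olreg_T=\sum_{t=1}^T\E[\bar\ell_t].
\end{equation}

The sequential Rademacher complexity of the loss class is $\src_T=\sup\E[\sup_{\theta}\sum_{t\le T}\sigma_t\ell(z_t;\theta)]$. Here the $\sigma_t$ are independent uniform signs, and the outer supremum is over rules that choose the adversarial part of $z_t$ from $\sigma_1,\dots,\sigma_{t-1}$. \citet[Section 2.3]{dong2021} run ViOlin with a learner satisfying
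\begin{equation}\label{eq:learner}
\olreg_T\le2\src_T.
\end{equation}
They take this learner from \citet{rakhlin2011}. Theorem~3 there states that, when the minimax theorem applies, the minimax regret against an adversary restricted to a family of distributions is at most twice the supremum of the distribution-dependent sequential Rademacher complexity over that family.\footnote{In \citet{rakhlin2011} the rules may also depend on the random parts. Our results hold for any number $\src_T$ satisfying Eq.~\eqref{eq:learner}, so the convention does not affect the proofs.} Our analysis applies to every learner, and Eq.~\eqref{eq:learner} is only substituted at the end.

\section{Model-based Nonlinear Bandit}\label{sec:bandit}

Alg.~\ref{alg:violin} recalls ViOlin. The directional derivatives in line~\ref{line:observe} are limits of finite differences of rewards, and are treated as exact, as in \citet{dong2021}. The learner is charged the squared errors in the four observed numbers, with the last two clipped:
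\begin{align}
\ell(z_t;\theta)={}&D_\theta(a_t)^2+D_\theta(a_{t-1})^2+\min\big(\kappa_1^2,\inner{\nabla D_\theta(a_{t-1})}{u_t}^2\big)\nonumber\\
&+\min\big(\kappa_2^2,\inner{\nabla^2D_\theta(a_{t-1})u_t}{v_t}^2\big).\label{eq:loss}
\end{align}

\begin{algorithm}[ht]
\caption{ViOlin for bandits \citep{dong2021}}\label{alg:violin}
\begin{algorithmic}[1]
\State Fix any $a_0\in\R^d$, and the clipping levels $\kappa_1=2\zg$ and $\kappa_2=640\sqrt2\,\zh$.
\For{$t=1,2,\dots$}
\State Obtain $p_t$ from the online learner, and form the virtual reward $F_t=\E_{\theta\sim p_t}\eta(\theta,\cdot)$.
\State Play a maximizer $a_t$ of $F_t$, and draw independent $u_t,v_t\sim\calN(0,I_d)$.
\State Observe $y_t=\big(f(a_t),\,f(a_{t-1}),\,\inner{\nabla f(a_{t-1})}{u_t},\,\inner{\nabla^2f(a_{t-1})u_t}{v_t}\big)$.\label{line:observe}
\State Give the learner the example $z_t=(a_t,a_{t-1},u_t,v_t,y_t)$, with the loss in Eq.~\eqref{eq:loss}.
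\EndFor
\end{algorithmic}
\end{algorithm}

Given $\epsilon>0$, we abbreviate $\sosp=\sosp_{\epsilon,6\sqrt{\zt\epsilon}}$ and let $N_T=\sum_{t=1}^T\ind{a_t\notin\sosp}$ be the number of bad rounds.

\begin{theorem}\label{thm:bandit}
Suppose that Assumption~\ref{ass:regular} holds. Let $C_1=2+\zg/\zh$ and $0<\epsilon\le\zt$. With any online learner, Alg.~\ref{alg:violin} satisfies
\[
\E\big[\reg_{\epsilon,6\sqrt{\zt\epsilon}}(T)\big]\le\E[N_T]\le\Big(1+C_1\sqrt{2T\,\olreg_T}\Big)\max\Big(2\zh\epsilon^{-2},\sqrt{\zt}\,\epsilon^{-3/2}\Big).
\]
With the learner of Eq.~\eqref{eq:learner}, the first factor on the right is at most $1+C_1\sqrt{4T\src_T}$.
\end{theorem}

Theorem 3.1 of \citet{dong2021} is the resulting regret bound, with $4\zh$ in place of $2\zh$ and for $\epsilon\le\min(1,\zt/16)$. Our proof also works for every clipping level $\kappa_2\ge2\zh$.

Their sample complexity bound (Theorem 3.2 there) follows as well, since some $t\le T$ has $\Pr[a_t\notin\sosp]\le\E[N_T]/T$. If $\src_T=\widetilde{\bigO}(\sqrt{RT})$ with $R\ge1$ and the smoothness parameters are constants, then $\widetilde{\bigO}(R\epsilon^{-8})$ rounds bring this probability below $1/2$.

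\subsection{Proof Sketch for Theorem~\ref{thm:bandit}}

We measure an error function $D$ at a pair of actions $x,x'$ by
\[
\Delta(D;x,x')=\Big(D(x')^2+D(x)^2+\norm{\nabla D(x)}^2+\tfrac12\norm{\nabla^2D(x)}^2\Big)^{1/2},
\]
and write $\Delta_t=\Delta(F_t-f;a_{t-1},a_t)$. Let $\upsilon=\min\big(\epsilon^2/(2\zh),\,\epsilon^{3/2}/\sqrt{\zt}\big)$, so that the maximum in the theorem equals $1/\upsilon$.

The first lemma is deterministic. Up to the model error, a greedy step never loses reward, and it gains $\upsilon$ when it starts outside $\sosp$.

\begin{lemma}\label{lem:step}
Let $0<\epsilon\le\zt$, let $F$ be regular, and let $x'$ maximize $F$. For every $x\in\R^d$,
\[
\upsilon\,\ind{x\notin\sosp}\le f(x')-f(x)+C_1\,\Delta(F-f;x,x').
\]
\end{lemma}

The rewards telescope, which gives $\upsilon N_T\le1+C_1\sum_t\Delta_t$. It remains to bound $\Delta_t$ by the learner's loss.

For a Hessian error $B$, the second moment of $\inner{Bu}{v}$ is the squared Frobenius norm of $B$, which can far exceed $\kappa_2^2$. The original proof treats small Frobenius norms by a tail bound and large ones by anti-concentration. However, $\Delta$ involves only the spectral norm, so we may discard every singular direction but the first. The calculation is then one-dimensional.

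\begin{lemma}\label{lem:gauss}
For every matrix $B$ with $d$ columns, every $\kappa>0$, and $u\sim\calN(0,I_d)$,
\[
\E\min\big(\kappa^2,\norm{Bu}^2\big)\ge\tfrac12\min\big(\kappa^2,\norm{B}^2\big).
\]
\end{lemma}

The two sides have the same form, so the inequality can be iterated. Using it once for the gradient and twice for the Hessian gives the bound we need.

\begin{lemma}\label{lem:loss}
In every round of Alg.~\ref{alg:violin}, $\Delta_t^2\le2\bar\ell_t$.
\end{lemma}

The theorem now follows from Eq.~\eqref{eq:realizable} and Cauchy--Schwarz. Appendix~\ref{app:bandit} gives the full proofs.

\section{Model-based Reinforcement Learning}\label{sec:rl}

For RL, ViOlin starts from any $\psi_0$ and again chooses a maximizer $\psi_t$ of $F_t=\E_{\theta\sim p_t}\eta(\theta,\cdot)$. The example $z_t=(\tau_t,\tau_t')$ consists of one real trajectory of $\pi_{\psi_t}$ and one of $\pi_{\psi_{t-1}}$. The loss is
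\[
\ell(z_t;\theta)=e_\theta(\tau_t)+e_\theta(\tau_t'),\qquad\text{where}\quad e_\theta(\tau)=\sum_{h=1}^H\norm{M_\theta(s_h,a_h)-M_{\thetas}(s_h,a_h)}^2.
\]
Let $\srcrl_T$ be the sequential Rademacher complexity of this loss class. The next two assumptions restate those of \citet{dong2021}.

\begin{assumption}\label{ass:value}
For all $\theta,\psi,s,s'$ and $k=0,1,2$, we have $\norm{\nabla^k_\psi V^\psi_\theta(s)-\nabla^k_\psi V^\psi_\theta(s')}\le L_k\norm{s-s'}$.
\end{assumption}

\begin{assumption}\label{ass:policy}
For all $\psi,s$ and all unit vectors $w$, with $a\sim\pi_\psi(\cdot\mid s)$ and $\pi_\psi=\pi_\psi(a\mid s)$,
\[
\E\inner{\nabla_\psi\log\pi_\psi}{w}^2\le\chi_g,\qquad
\E\inner{\nabla_\psi\log\pi_\psi}{w}^4\le\chi_f,\qquad
\E\norm{(\nabla^2_\psi\log\pi_\psi)w}^2\le\chi_h.
\]
\end{assumption}

\begin{theorem}\label{thm:rl}
In the setting of Section~\ref{sec:prelim-rl}, suppose that Assumptions~\ref{ass:regular}, \ref{ass:value} and~\ref{ass:policy} hold and that $\olreg_T\le2\srcrl_T$. Put
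\[
c_1=HL_0^2(4H^2\chi_h+4H^4\chi_f+2H^2\chi_g+1)+HL_1^2(8H^2\chi_g+2)+4HL_2^2.
\]
Then, for $0<\epsilon\le\zt$,
\[
\E\big[\reg_{\epsilon,6\sqrt{\zt\epsilon}}(T)\big]\le\E[N_T]\le\Big(1+C_1\sqrt{2c_1T\srcrl_T}\Big)\max\Big(2\zh\epsilon^{-2},\sqrt{\zt}\,\epsilon^{-3/2}\Big).
\]
\end{theorem}

The right side is that of \citet[Theorem 4.4]{dong2021}. The only change from the bandit proof is that the following lemma takes the place of Lemma~\ref{lem:loss}.

\begin{lemma}\label{lem:rl}
Under the assumptions of Theorem~\ref{thm:rl}, $\Delta_t^2\le c_1\bar\ell_t$ in every round.
\end{lemma}

We follow their idea of differentiating the simulation identity. Doing so along a single direction makes every quantity a scalar, so no matrix or tensor inequalities are needed. See Appendix~\ref{app:rl}.

\section{A Sharper Dependence on the Accuracy}\label{sec:sharp}

The factor $\epsilon^{-2}$ comes from the gradient step in Lemma~\ref{lem:step}. Local regret compares only values, so it is enough for an action to be as good as \emph{some} approximate local maximum. Exploiting this removes the gradient step.

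\begin{theorem}\label{thm:sharp}
Under Assumption~\ref{ass:regular} and Eq.~\eqref{eq:learner}, for $0<\epsilon\le\min(1,\zt)$, Alg.~\ref{alg:violin} satisfies
\[
\E\big[\reg_{\epsilon,\sqrt{\zt\epsilon}}(T)\big]\le6\Big(1+2\sqrt{4T\src_T}\Big)\sqrt{\zt}\,\epsilon^{-3/2}.
\]
In the setting of Theorem~\ref{thm:rl}, the same bound holds with $2c_1T\srcrl_T$ in place of $4T\src_T$.
\end{theorem}

Since $\sosp_{\epsilon,\sqrt{\zt\epsilon}}\subseteq\sosp$, this also bounds the regret in Theorem~\ref{thm:bandit}. The proof, in Appendix~\ref{app:sharp}, maximizes $f$ minus a quadratic penalty over a small ball around $a_{t-1}$. A maximizer in the interior is an approximate local maximum, and one on the boundary gains order $\epsilon^{3/2}$. In both cases the greedy action secures a third of the gain, up to the model error.

\section{Additional Related Work}\label{sec:related}

We know of no earlier proof of the ViOlin guarantee other than that of \citet{dong2021}. \citet{arya2025} quote the guarantee and apply a variant of the algorithm in agriculture.

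The optimization ideas we use are classical. Giving a curvature step a random sign, so that the linear term cancels, is standard in the study of saddle points; see \citet{allenzhu2018}. Derivative-free trust-region methods reach second-order critical points using models with accurate values, gradients and Hessians \citep{conn2009}, and \citet{bandeira2014} study models that are accurate only with some probability. Those methods restrict the step to a trust region, while ViOlin maximizes its model globally.

The penalty argument behind Theorem~\ref{thm:sharp} is an elementary form of the variational principles of \citet{ekeland1974} and \citet{borwein1987}. The exponent $3/2$ is familiar from cubic regularization \citep{nesterov2006}. Expanding the error of a surrogate, as we do there, is a standard device in majorization-minimization \citep{mairal2013,necoara2020}.

\section{Conclusion}

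The guarantee for ViOlin follows from two facts: bad rounds are paid for by reward gains and model errors, and a clipped Gaussian projection retains half of a squared norm. We leave two questions open.
\begin{itemize}
\item[1.] Is the exponent $3/2$ in Theorem~\ref{thm:sharp} optimal for local regret?
\item[2.] Both the original analysis and ours treat the finite differences as exact. How does the guarantee change when their step sizes are bounded below?
\end{itemize}

\newpage
\appendix

\section{Missing Proofs in Section~\ref{sec:bandit}}\label{app:bandit}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
Let $D=F-f$ and $G=F(x')-F(x)\ge0$. Put $g=\nabla f(x)$ and $\lambda=\lmax(\nabla^2f(x))$, and let $w$ be an eigenvector for $\lambda$ with $\norm{w}^2=\epsilon/\zt\le1$. Since $x'$ maximizes $F=f+D$, Eqs.~\eqref{eq:taylor1} and~\eqref{eq:taylor2} give
\begin{align*}
G&\ge F(x+g/\zh)-F(x)\ge\frac{\norm{g}^2}{2\zh}-\frac{\zg}{\zh}\norm{\nabla D(x)},\\
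G&\ge\frac{F(x+w)+F(x-w)}{2}-F(x)\ge\Big(\frac{\lambda\epsilon}{2\zt}-\frac{\epsilon^{3/2}}{6\sqrt{\zt}}\Big)-\frac12\norm{\nabla^2D(x)}.
\end{align*}
If $x\notin\sosp$, then $\norm{g}>\epsilon$ or $\lambda>6\sqrt{\zt\epsilon}$, so one of the two leading terms on the right is at least $\upsilon$. As $G=f(x')-f(x)+D(x')-D(x)$ is nonnegative, for every $x$ we obtain
\[
\upsilon\,\ind{x\notin\sosp}\le f(x')-f(x)+|D(x')|+|D(x)|+\frac{\zg}{\zh}\norm{\nabla D(x)}+\frac12\norm{\nabla^2D(x)}.
\]
By Cauchy--Schwarz, the last four terms sum to at most $\sqrt{5/2+(\zg/\zh)^2}\;\Delta(D;x,x')$. The square root is at most $C_1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss}}
\begin{proof}
Choose a unit vector $q$ with $\norm{B^\top q}=\norm{B}$. Then $\norm{Bu}\ge|\inner{B^\top q}{u}|$, and the right side is distributed as $\norm{B}\,|Z|$ with $Z\sim\calN(0,1)$. Hence
\[
\E\min(\kappa^2,\norm{Bu}^2)\ge\E\min(\kappa^2,\norm{B}^2Z^2)\ge\min(\kappa^2,\norm{B}^2)\,\E\min(1,Z^2).
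\]
The density $\varphi$ of $Z$ satisfies $(z\varphi(z))'=(1-z^2)\varphi(z)$. Since $\pi e>8$,
\[
\E\min(1,Z^2)=1-\int_{-1}^1(1-z^2)\varphi(z)\,dz=1-2\varphi(1)=1-\sqrt{2/(\pi e)}>\tfrac12.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:loss}}
\begin{proof}
Condition on everything that precedes the draw of $u_t,v_t$, and fix $\theta$. Let $g=\nabla D_\theta(a_{t-1})$ and $B=\nabla^2D_\theta(a_{t-1})$, so that $\norm{g}\le2\zg=\kappa_1$ and $\norm{B}\le2\zh\le\kappa_2$. Lemma~\ref{lem:gauss} for the row vector $g^\top$ gives $\E\min(\kappa_1^2,\inner{g}{u_t}^2)\ge\frac12\norm{g}^2$. Applying it to the row vector $(Bu_t)^\top$ with $u_t$ fixed, and then to $B$, gives
\[
\E\min\big(\kappa_2^2,\inner{Bu_t}{v_t}^2\big)\ge\tfrac12\,\E\min\big(\kappa_2^2,\norm{Bu_t}^2\big)\ge\tfrac14\norm{B}^2.
\]
Thus $\Delta(D_\theta;a_{t-1},a_t)^2\le2\,\E_{u_t,v_t}\ell(z_t;\theta)$. The left side is convex in $D_\theta$, and $\E_{\theta\sim p_t}D_\theta=F_t-f$. Averaging over $\theta\sim p_t$ and using Jensen's inequality proves the lemma.
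\end{proof}

\subsection{Proof of Theorem~\ref{thm:bandit}}\label{app:main}
\begin{proof}
The $t$-th term of the local regret is at most $0$ if $a_t\in\sosp$, and at most $1$ otherwise. So the local regret is at most $N_T$. Apply Lemma~\ref{lem:step} to $(F,x,x')=(F_t,a_{t-1},a_t)$ for $2\le t\le T$, and to $(f,a_T,a^\star)$, for which the error is zero. Adding these $T$ inequalities yields
\[
\upsilon N_T\le f(a^\star)-f(a_1)+C_1\sum_{t=2}^T\Delta_t\le1+C_1\sum_{t=1}^T\Delta_t.
\]
By Cauchy--Schwarz, Lemma~\ref{lem:loss} and Eq.~\eqref{eq:realizable},
\begin{equation}\label{eq:sum}
\E\sum_{t=1}^T\Delta_t\le\Big(T\sum_{t=1}^T\E[\Delta_t^2]\Big)^{1/2}\le\sqrt{2T\,\olreg_T}.
\end{equation}
Taking expectations in the first display and dividing by $\upsilon$ completes the proof.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:rl}}\label{app:rl}

\subsection{Proof of Lemma~\ref{lem:rl}}
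\begin{proof}
Fix $\theta$ and $\psi$, and write $V=V^\psi_\theta$. Expectations are over a real trajectory $\tau$ of $\pi_\psi$, so $s_{h+1}=M_{\thetas}(s_h,a_h)$. Define
\[
Y=\sum_{h=1}^H\big(V(M_\theta(s_h,a_h))-V(s_{h+1})\big),\qquad m=\sqrt{H\,\E[e_\theta(\tau)]}.
\]
By the Bellman equation of model $\theta$, the $h$-th term of $Y$ has mean $\E[V(s_h)-r(s_h,a_h)-V(s_{h+1})]$. Summing over $h$ gives $\E[Y]=D_\theta(\psi)$, the usual simulation identity (see \citealp{luo2019}).

Let primes denote derivatives in $\psi$ along a unit vector $w$, with $\tau$ held fixed inside expectations. Put $S=\sum_h(\log\pi_\psi(a_h\mid s_h))'$. The likelihood ratio rule $(\E[X])'=\E[X'+SX]$ \citep{williams1992} gives
\[
D_\theta'=\E[Y'+SY],\qquad D_\theta''=\E[Y''+2SY'+S^2Y+S'Y].
\]
Assumption~\ref{ass:value} implies $|Y^{(k)}|\le L_k\sqrt{He_\theta(\tau)}$, and hence $\norm{Y^{(k)}}_{L^2}\le L_km$ for $k=0,1,2$. Assumption~\ref{ass:policy} and the triangle inequality in $L^2$ and $L^4$ imply
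\[
\norm{S}_{L^2}\le H\sqrt{\chi_g},\qquad\norm{S^2}_{L^2}\le H^2\sqrt{\chi_f},\qquad\norm{S'}_{L^2}\le H\sqrt{\chi_h}.
\]
Bound each term by Cauchy--Schwarz, square, and maximize over $w$. This yields $D_\theta(\psi)^2\le L_0^2m^2$ and
\begin{align*}
\norm{\nabla D_\theta(\psi)}^2&\le2\big(L_1^2+H^2\chi_gL_0^2\big)m^2,\\
\norm{\nabla^2D_\theta(\psi)}^2&\le4\big(L_2^2+4H^2\chi_gL_1^2+H^4\chi_fL_0^2+H^2\chi_hL_0^2\big)m^2.
\end{align*}
By the definition of $c_1$, it follows that
\[
D_\theta(\psi)^2+\norm{\nabla D_\theta(\psi)}^2+\tfrac12\norm{\nabla^2D_\theta(\psi)}^2\le c_1\E[e_\theta(\tau)].
\]
Adding the cases $\psi=\psi_t$ and $\psi=\psi_{t-1}$ gives $\Delta(D_\theta;\psi_{t-1},\psi_t)^2\le c_1\E_{\tau_t,\tau_t'}\ell(z_t;\theta)$. Average over $\theta\sim p_t$ and apply Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rl}}
\begin{proof}
The argument of Appendix~\ref{app:main} before Eq.~\eqref{eq:sum} does not involve the loss. It shows that the local regret is at most $N_T\le(1+C_1\sum_t\Delta_t)/\upsilon$. By Cauchy--Schwarz, Lemma~\ref{lem:rl} and Eq.~\eqref{eq:realizable},
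\begin{equation}\label{eq:sum-rl}
\E\sum_{t=1}^T\Delta_t\le\sqrt{c_1T\,\olreg_T}\le\sqrt{2c_1T\srcrl_T},
\end{equation}
and the theorem follows.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:sharp}}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\rho=\sqrt{\epsilon/\zt}\le1$ and $\gamma=\sqrt{\zt\epsilon}$, so that $\gamma\rho=\epsilon$ and $\zt\rho=\gamma$. Let $f_{\mathrm{loc}}$ be the infimum of $f$ on $\sosp_{\epsilon,\gamma}$, and put $\delta_t=\max(0,f_{\mathrm{loc}}-f(a_t))\in[0,1]$.

Fix $t\ge1$, and write $x=a_{t-1}$ and $D=F_t-f$. Let $b$ maximize $f(y)-\frac\gamma2\norm{y-x}^2$ over the ball $\norm{y-x}\le\rho$. Comparing with $y=x$ shows that the gain $G=f(b)-f(x)$ satisfies $G\ge\frac\gamma2\norm{b-x}^2$.

If $b$ lies on the boundary, then $G\ge\epsilon\rho/2$. If $b$ lies in the interior, the optimality conditions give $\nabla f(b)=\gamma(b-x)$ and $\nabla^2f(b)\preceq\gamma I$. Then $b\in\sosp_{\epsilon,\gamma}$, and so $G\ge\delta_{t-1}$. Both $\epsilon\rho/2$ and $\delta_{t-1}$ lie in $[0,1]$, so in either case $G\ge\epsilon\rho\,\delta_{t-1}/2$.

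Next use $F_t(a_t)\ge F_t(b)$, and expand $D(b)$ around $x$ by applying Eq.~\eqref{eq:taylor2} to $F_t$ and to $f$. Since $\norm{b-x}\le\rho\le1$,
\begin{align*}
f(b)-f(a_t)\le D(a_t)-D(b)
&\le|D(a_t)|+|D(x)|+\norm{\nabla D(x)}+\tfrac12\norm{\nabla^2D(x)}+\tfrac{\zt}{3}\norm{b-x}^3\\
&\le2\Delta_t+\tfrac\gamma3\norm{b-x}^2\le2\Delta_t+\tfrac23G.
\end{align*}
With $\alpha=\epsilon\rho/6$, this gives $f(a_t)\ge f(x)+G/3-2\Delta_t\ge f(x)+\alpha\delta_{t-1}-2\Delta_t$. Therefore
\[
\delta_t\le(1-\alpha)\delta_{t-1}+2\Delta_t.
\]
Summing over $t$ and using $\delta_0\le1$, we get $\alpha\sum_{t=1}^T\delta_t\le1+2\sum_{t=1}^T\Delta_t$. The local regret is at most $\sum_{t=1}^T\delta_t$, and $1/\alpha=6\sqrt{\zt}\,\epsilon^{-3/2}$. The bandit bound follows from Eqs.~\eqref{eq:sum} and~\eqref{eq:learner}, and the RL bound from Eq.~\eqref{eq:sum-rl}.
\end{proof}

\end{document}
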